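# The Cost of Not Knowing the Best Schedule in Multistart-Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multistart-annealing alternates a descent method with Metropolis jumps to independently sampled points. We give a parameter-free algorithm which competes with its best cooling schedule on each objective function. If some nonincreasing schedule, chosen in advance with full knowledge of the function, reaches a given level by time $n$ with probability $1/2$, our algorithm reaches it at expected cost $O(\bar Ln\log^3 n)$, counted in evaluations and descent time. Here $\bar L$ is the mean logarithmic dynamic range of $O(n\log n)$ sampled values. It is $O(q\log(qn))$ for a polynomial of degree $q$ sampled uniformly on a convex body of any dimension. Schedules with a known number $R$ of cooling phases are matched at $R$ times this cost. Conversely, for $W\ge\log n$ and $RW\le n^{1-\varepsilon}$, there are smooth problems with $\bar L=O(W)$, solved in time $n$ by schedules with $R$ temperature valleys, on which every black-box algorithm needs order $RWn\log^2 n$ queries in the worst case.

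**Key Words:** Simulated Annealing, Multistart, Global Optimization, Oracle Complexity.

## 1 Introduction

Simulated annealing, introduced by Kirkpatrick et al. [1], leaves to its user the choice of a temperature schedule. On a finite set the convergent cooling schedules are determined by a critical depth of the objective function (Hajek [2]). A similar constant governs the Langevin algorithm (Holley et al. [3]), and the recent guarantees of Kontoyiannis and Meyn [4] for Langevin dynamics followed by gradient flow still use a bound on it. Piccioni [5] showed that convergence requires no such information when the jumps go to independent uniform points; see Bélisle [6] for more general proposals. He also proposed running a local search between jumps, proved that this does no harm, and left open the optimal choice of the schedule. In this paper we ask how much speed is lost by not knowing that choice.

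We first recall the algorithm, in slightly greater generality. Let $m$ be a probability measure on a Borel set $K\subset\mathbb R^d$, and let $V:K\to\mathbb R$ be measurable. A *local search* is a measurable map $\phi:[0,\infty)\times K\to K$ such that $\phi(0;y)=y$ and $V(\phi(a;y))$ is nonincreasing and right-continuous in the *age* $a$. Examples are the flows of $-H\nabla V$ with $H$ positive semidefinite, as in [5], and descent methods making one iteration per unit time. A *schedule* is a Borel function $T:[0,\infty)\to[0,\infty)$, fixed before the run.

Proposals $(Y_i,E_i)$ arrive at the points $s_i$ of a Poisson process of rate one. Here $Y_i$ has law $m$, $E_i$ is exponential with mean one, and everything is independent. The first search starts from $Y_0\sim m$. Let $v_t$ be the value of the current search at time $t$, before any jump at $t$. At time $s_i$ this search is abandoned, and a new one is started from $Y_i$, if and only if

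$$V(Y_i)\le v_{s_i}+T(s_i)E_i. \tag{1}$$

This is the Metropolis rule. We write $p(T,n,z)$ for the probability that a value $\le z$ is reached by time $n$.

We say that $T$ has *at most $R$ valleys* if every set $\{t:T(t)<\theta\}$ is a union of at most $R$ intervals. A nonincreasing schedule has one valley, and a succession of $R$ cooling phases has at most $R$.

An evaluation of $V$ costs one unit, and following a search for a time $a$ costs $a$. Searches may be suspended and resumed, and other computations are not counted. Thus annealing up to time $n$ has expected cost $O(n)$.

In Sections 2 and 3 we construct a procedure, called a sweep, whose only parameter is $n$. Its expected cost is $O(\bar Ln\log^3n)$, with $\bar L$ defined in (7). It reaches $z$ with probability at least a constant times $p(T,n,z)/R$, for every $z$ and every $T$ with at most $R$ valleys. The constants are absolute, and the parameter $n$ is removed by doubling. Section 4 gives a lower bound for all black-box algorithms which is within one factor $\log n$ of this, as long as the overhead is at most about $n^{1-\varepsilon}$. So, when $\bar L$ is polylogarithmic, tuning a cooling schedule to $V$ saves at most a polylogarithmic factor, whereas tuning a schedule with reheating can save a factor $n^{1-\varepsilon}$.

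The closest earlier result is the universal restart strategy of Luby et al. [7], which is within a logarithmic factor of the best fixed cutoff time. If $p(T,n,z)\ge1/2$, then a fraction at least $1/(2n+2)$ of the starting points reaches $z$ by age $n$, so [7] gives cost $O(n^2\log n)$. Rules that ignore the values of $V$ cannot avoid order $n^2$ when successful searches are this rare and this long. The methods of György and Kocsis [8] and Li et al. [9] do use the values, but their guarantees are expressed through a common convergence envelope for the searches. Streeter [10] finds the optimal restart rule when the law of the value curves is known. On the annealing side, Cot and Catoni [11] obtain schedules with the optimal asymptotic exponent on every fixed finite landscape, and Blum et al. [12] learn a schedule from sample instances. We know of no earlier near-linear comparison with the best schedule for (1).

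Several ingredients are borrowed. Hedging over powers of two comes from [7] and [9], and discarding high starting points is the sample reduction of Rinnooy Kan and Timmer [13]. Ranking searches by a running minimum resembles Weber's treatment of the Gittins index [14]. The nested intervals of Section 4 follow Nemirovsky and Yudin [15].

## 2 Level Crossing Analysis of Multistart-Annealing

The temperature in (1) has two roles: it decides which searches are interrupted, and which starting points are admitted. This section deals with the second. Fix $n$ and a schedule with at most $R$ valleys. Put $\alpha_\tau(x)=e^{-x^+/\tau}$ for $\tau>0$ and $\alpha_0(x)=1_{\{x\le0\}}$, and let

$$F(v)=m\{V\le v\},\qquad \lambda(t,v)=\mathbb E\,\alpha_{T(t)}(v-v_t).$$

Searches are started with intensity $\lambda(t,V(y))\,dt\,m(dy)$. Clearly $\lambda\le1$, and

$$\lambda(t,v')\ge e^{-1}\lambda(t,v)\quad\text{whenever } v'\le v+T(t). \tag{2}$$

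For $\tau>0$ define

$$\Lambda_\tau(v)=\int_{\{t\le n:\ T(t)<2\tau\}}\lambda(t,v)\,dt,\qquad h_\tau(v)=\int\alpha_{2\tau}(V(y)-v)\,m(dy)=\int_0^\infty F(v+2\tau s)e^{-s}ds. \tag{3}$$

The next result says that many starts can occur at level $v$ only if $h_\tau$ grows quickly on an interval ending at $v$. This condition involves neither the schedule nor the local search.

**THEOREM 1.** If $\Lambda_\tau(v)h_\tau(v)>128R$, there is $u<v$ such that

$$h_\tau(u)\ge 2/n,\qquad h_\tau(v)\ge 8\,e^{(v-u)/(8\tau)}\,h_\tau(u). \tag{4}$$

*Proof.* Drop the subscript, and put $\beta=1/(2\tau)$ and $B=\{t\le n:T(t)<2\tau\}$. For real $x$ write $\Lambda(x)=Q(x)+D(x)$, where

$$Q(x)=\int_B P(v_t>x)\,dt,\qquad D(x)=\int_B\mathbb E\big[1_{\{v_t\le x\}}\alpha_{T(t)}(x-v_t)\big]dt.$$

For $t\in B$ and $v_t\le x<x'$ we have

$$\alpha_{T(t)}(x'-v_t)\le e^{-\beta(x'-x)}\alpha_{T(t)}(x-v_t). \tag{5}$$

The mean number of jumps from $(x,\infty)$ to $(-\infty,x]$ during $B$ is $F(x)Q(x)$. By (5), the mean number in the opposite direction is at most $D(x)(h(x)-F(x))$. A local search never increases $V$, so any two downward jumps across $x$ are separated by an upward one. Since $B$ consists of at most $R$ intervals, $FQ\le R+D(h-F)$, that is,

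$$D\ge (F\Lambda-R)/h.$$

By (5) again, $\Lambda(x')\le Q(x)+e^{-\beta(x'-x)}D(x)$ for $x'>x$. Hence the nonincreasing function $\Lambda$ satisfies $\Lambda'\le-\beta D$ almost everywhere. The function $h$ is positive and Lipschitz, with $h'=\beta(h-F)$ almost everywhere. Putting $M=\Lambda h$, we get, almost everywhere on $\{\Lambda>0\}$,

$$\Big(\log\frac{\Lambda}{h}\Big)'\le-\beta\Big(\frac Fh-\frac RM\Big)-\beta\Big(1-\frac Fh\Big)=-\beta\Big(1-\frac RM\Big). \tag{6}$$

Since $M\le nh$ vanishes at $-\infty$, we may set $u=\sup\{x<v:M(x)\le2R\}$. The jumps of $M$ are downward, so $M(u)\le2R$ and $u<v$. On $(u,v]$ we have $nh\ge M>2R$, which gives $h(u)\ge2/n$. Integrate (6) over $(u,v)$, noting that the singular part of $\log\Lambda$ is nonincreasing:

$$\frac{M(v)}{h(v)^2}\le e^{-\beta(v-u)/2}\,\frac{M(u)}{h(u)^2}.$$

As $M(v)>64M(u)$, (4) follows. □

## 3 Elimination of the Schedule

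We turn to the interruptions. A *trial* $\omega$ consists of a starting point $y\sim m$ and its own Poisson sequence of proposals $(s_i,Y_i,E_i)$, with $s_i$ measured as an age. Its *critical temperature* at age $a$ is

$$\theta_\omega(a)=\min_{s_i\le a}\frac{V(Y_i)-V(\phi(s_i;y))}{E_i},\qquad \min\emptyset=+\infty .$$

At a constant temperature $\tau$, the search survives to age $a$ exactly when $\tau<\theta_\omega(a)$. This quantity is nonincreasing in $a$, and it can be computed along the search without choosing any temperature.

Let $n\ge2$ be a power of two and $\mathcal D=\{1,2,4,\dots,n\}$. A *sweep* with horizon $n$ has three parts, all using fresh samples, and returns the best point found.

**(i) Pilot.** Evaluate $V$ at $n_0=\lceil100\,n\log n\rceil$ points drawn from $m$. Let $\hat F$ be the empirical distribution function of these values, $\hat v$ their minimum and $\Delta$ their range. Let $\delta$ be their least positive difference, with $\delta=\Delta=1$ if all values coincide. Put

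$$L=1+\lceil\log_2(\Delta/\delta)\rceil,\qquad \bar L=\bar L(n)=\mathbb EL. \tag{7}$$

The *scales* are $\tau=\delta,2\delta,\dots,2^{L-1}\delta$. For each scale let

$$g_\tau(x)=\frac1n+\int_0^\infty\hat F(x+2\tau s)e^{-s}ds .$$

A point $x$ of the grid $\hat v+\tau\mathbb Z$ is *marked* if

$$g_\tau(x)\ge e^{(x-x')/(8\tau)}g_\tau(x') \tag{8}$$

for some point $x'<x$ of that grid. Let $\nu(x)$ be the least pilot value strictly above $x$, or $+\infty$ if there is none. The set $\Xi$ of *cutoffs* consists of $+\infty$ and of $\nu(x-\tau)$ and $\nu(x)$, for every scale $\tau$ and every $x$ marked at that scale. Put $\chi=|\Xi|$.

**(ii) Best starts.** For each $N\in\mathcal D$, draw $N$ points and follow the search from the lowest one up to age $n$.

**(iii) Races.** For each $(\xi,N,b)\in\Xi\times\mathcal D\times\mathcal D$, draw $N$ trials and keep those with $V(y)<\xi$. Among the kept trials of age less than $b$, advance by one unit of time a trial whose current critical temperature is highest. Do this $100b$ times, or until no such trial is left. Then follow up to age $n$ every search which has reached age $b$.

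**THEOREM 2.** There are absolute constants $c,C>0$ such that, for every $m$, $V$ and local search $\phi$:

a) $\chi\le1+16L\log(n+1)$, and the expected cost of a sweep is at most $C(\mathbb E\chi)\,n\log^2n$;

b) for every $z$ and every schedule $T$ with at most $R$ valleys, the sweep reaches a value $\le z$ with probability at least $c\,p(T,n,z)/R$.

*Proof.* a) Take a finite set of points marked at scale $\tau$. Choose the largest, $x$, and a corresponding $x'$ in (8); remove the points of $(x',x]$ and repeat. The intervals obtained are disjoint and cover the set. Each contains $(x-x')/\tau\le8\log(g_\tau(x)/g_\tau(x'))$ grid points. Since $g_\tau$ is nondecreasing with values in $[1/n,1+1/n]$, at most $8\log(n+1)$ points are marked at each scale.

In a race at most $100$ searches reach age $b$, so its expected cost is $O(n)$. There are $\chi|\mathcal D|^2$ races, and parts (i) and (ii) cost $O(n\log n)$.

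b) The proof has five steps.

*Step 1: the pilot.* Represent the pilot values as $F^{-1}(U_i)$ with $U_i$ uniform, and divide $[0,1]$ into $2n$ equal cells. By Chernoff's bound, with probability at least $1-4n\cdot n^{-6}>1/2$, every cell receives between half and twice its expected number of points. In that case

$$m\{V\in I\}\le1/n\quad\text{for every interval } I \text{ containing no pilot value}. \tag{9}$$

Also $\hat F+1/n$ is within a factor two of $F+1/n$, so that

$$\tfrac12(h_\tau+1/n)\le g_\tau\le2(h_\tau+1/n). \tag{10}$$

Fix such a pilot from now on.

*Step 2: choice of a cutoff.* We claim that for every real $v$ there are $\xi\in\Xi$ with $\xi>v$, and a Borel set $\mathcal N\subset[0,n]$, such that

$$F(v)\int_{\mathcal N}\lambda(t,v)\,dt\le128R,\qquad m\{v+T(t)<V<\xi\}\le\frac1n\quad\text{for }t\in[0,n]\setminus\mathcal N. \tag{11}$$

Call a scale $\tau$ *heavy* if $\Lambda_\tau(v)h_\tau(v)>128R$. For a heavy scale take $u$ from Theorem 1. Round $v$ up and $u$ down to grid points $x$ and $x'$. By (4) and (10),

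$$\frac{g_\tau(x)}{g_\tau(x')}\ge\frac{h_\tau(v)}{6h_\tau(u)}\ge\frac43e^{-1/4}e^{(x-x')/(8\tau)}\ge e^{(x-x')/(8\tau)},$$

so $x$ is marked. Using (9) and $F\le h_\tau$, we obtain (11) in each of the following cases.

- If $\delta$ is heavy, take $\xi=\nu(v)$ and $\mathcal N=\emptyset$. The interval $(x-\delta,x]$ contains at most one distinct pilot value, so $\xi$ equals $\nu(x-\delta)$ or $\nu(x)$.
- If the least heavy scale is $\tau>\delta$, take $\xi=\nu(x)$ and $\mathcal N=\{t\le n:T(t)<\tau\}$. The integral in (11) is $\Lambda_{\tau/2}(v)$, and $v+T(t)\ge x$ off $\mathcal N$.
- If no scale is heavy and $v\ge\hat v$, take $\xi=\infty$ and $\mathcal N=\{t\le n:T(t)<2^L\delta\}$. Off $\mathcal N$, the number $v+T(t)$ exceeds all pilot values.
- If no scale is heavy and $v<\hat v$, then $F(v)\le1/n$. Take $\xi=\infty$ and $\mathcal N=[0,n]$.

*Step 3: success of a race.* Let $A(y)$ be the first age at which the search from $y$ has value $\le z$. Put

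$$Z_\omega(\theta,b)=\#\{a\in\{0,\dots,b-1\}:\theta_\omega(a)\ge\theta\},\qquad \bar Z(\xi,\theta,b)=\mathbb E\big[Z_\omega(\theta,b)1_{\{V(y)<\xi\}}\big],$$

and $\vartheta_b(\omega)=\theta_\omega(\min(b,A(y)))$. Define a set of trials by

$$\mathcal G(\xi,N,b)=\{\omega:\ A(y)\le n,\ V(y)<\xi,\ N\bar Z(\xi,\vartheta_b(\omega),b)\le24b\}.$$

We claim that

$$P(\text{the race }(\xi,N,b)\text{ reaches }z)\ge\tfrac12\min\{NP(\mathcal G(\xi,N,b)),\,1/4\}. \tag{12}$$

The law of a trial has no atoms, so there is $\mathcal G'\subset\mathcal G$ with $NP(\mathcal G')$ equal to this minimum. Condition on the $i$-th trial being a given $\omega\in\mathcal G'$. With probability at least $3/4$, no other trial is in $\mathcal G'$. By Markov's inequality, with probability at least $3/4$ the sum of $Z_{\omega'}(\vartheta_b(\omega),b)$ over the other kept trials $\omega'$ is at most $96b$.

Suppose both events occur. While the age of $\omega$ is less than $\min(b,A(y))$, every step goes to a trial with critical temperature at least $\vartheta_b(\omega)$. There are at most $97b$ such steps, so $\omega$ attains that age, and the race reaches $z$. The events obtained for different $i$ are disjoint, which proves (12).

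*Step 4: how often annealing completes a given trial.* For a trial $\omega$ with $A(y)\le n$, let $\Gamma(\omega)$ be the set of $t\in[0,n]$ such that $\omega$, if started at time $t$ under $T$, survives to age $A(y)$. The proposals following a jump form a fresh Poisson sequence. Counting successful searches therefore gives

$$p(T,n,z)\le\mathbb E\Big[1_{\{A(y)\le n\}}\Big(1+\int_{\Gamma(\omega)}\lambda(t,V(y))\,dt\Big)\Big]. \tag{13}$$

Fix $\omega$ with $A(y)\le n$, put $v=V(y)$, and take $\xi$ and $\mathcal N$ from Step 2. For $b\in\mathcal D$ let $\mathcal U_b=\{t:T(t)<\vartheta_b(\omega)\}$, a set with at most $2R$ boundary points. If $t\in\Gamma(\omega)$, then $[t,t+b]$ meets $\mathcal U_b$. Indeed, the proposal at which $\vartheta_b(\omega)$ is attained must be rejected, and if there is no such proposal then $\mathcal U_b=[0,\infty)$.

Assign $t\in\Gamma(\omega)\setminus\mathcal N$ to $J_b$ if $b$ is the largest element of $\mathcal D$ with $[t,t+b]\subset\mathcal U_b$, and to $J_0$ if there is none. For $t\in J_0$, the interval $[t,t+1]$ contains a boundary point of $\mathcal U_1$, so $J_0$ has measure at most $2R$. For $t\in J_b$ with $1\le b<n$, the interval $[t,t+2b]$ contains a boundary point of $\mathcal U_{2b}$. Hence $J_b$ is covered by $2R$ intervals of length $2b$. This is trivially true for $b=n$ as well.

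Let $J$ be the part of $J_b$ in one of these intervals, and put $\mu=\int_J\lambda(t,v)\,dt\le n$. In the annealing process, the searches started during $J$ occupy disjoint periods of time. Their lifetimes, each truncated at $b$, therefore add up to at most $3b$.

On the other hand, let a trial $\omega'$ be started at $t\in J$, and suppose that $\theta_{\omega'}(a)\ge\vartheta_b(\omega)$ for an integer $a<b$. Since $[t,t+b]\subset\mathcal U_b$, it survives to age $a$. With conditional probability $e^{-1}$ it then receives no proposal for one more unit of time. Taking expectations, and then using (2), (11) and $Z_{\omega'}\le b$, we find

$$3b\ge e^{-1}\int_J dt\int P(d\omega')\,\lambda(t,V(y'))\,Z_{\omega'}(\vartheta_b(\omega),b)\ge e^{-2}\mu\Big(\bar Z(\xi,\vartheta_b(\omega),b)-\frac bn\Big).$$

Thus $\mu\bar Z\le(3e^2+1)b\le24b$. Let $N$ be the largest element of $\mathcal D$ with $N\bar Z\le24b$, which exists because $\bar Z\le b$. Then $\mu\le2N$ and $\omega\in\mathcal G(\xi,N,b)$. Adding the contributions of $\mathcal N$, $J_0$ and the $J_b$ gives

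$$1+\int_{\Gamma(\omega)}\lambda(t,v)\,dt\le131R\min\Big\{n,\frac1{F(v)}\Big\}+4R\sum_{\xi,N,b}N\,1_{\mathcal G(\xi,N,b)}(\omega). \tag{14}$$

*Step 5: conclusion.* The experiment with $N$ points in part (ii) succeeds with probability at least

$$\int_{\{A\le n\}}N\,(1-F(V(y)))^{N-1}m(dy).$$

The integrand is at least $N/e$ when $NF(V(y))\le1$. So the sum of these probabilities over $N\in\mathcal D$ is at least

$$\frac1{2e}\int_{\{A\le n\}}\min\{n,1/F(V(y))\}\,m(dy).$$

Together with (12), (13) and (14), this shows that the success probabilities of all the experiments in (ii) and (iii) add up to at least $c_1p(T,n,z)/R$, with $c_1>0$ absolute. Given the pilot, these experiments are independent. The sweep therefore succeeds with probability at least $\frac12\big(1-e^{-c_1p(T,n,z)/R}\big)$. □

In particular, $O(R)$ sweeps succeed with probability at least $1/2$ whenever a schedule with at most $R$ valleys does so by time $n$. We now remove the horizon.

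**THEOREM 3.** There is an absolute constant $k_0$ with the following property. Perform $k_0$ sweeps with each of the horizons $2,4,8,\dots$ in turn. For every $z$, and every power of two $n\ge2$ such that $p(T,n,z)\ge1/2$ for some nonincreasing $T$, the expected cost of reaching a value $\le z$ is at most

$$C\,\bar L(n)\,n\log^3n. \tag{15}$$

If $m$ is uniform on a convex body and $V$ is a polynomial of degree $q\ge1$, then $\bar L(n)\le Cq\log(qn)$. The constant $C$ is absolute.

*Proof.* Adding points to a sample cannot decrease $L$, so $\bar L$ is nondecreasing. The value of $L$ for a pilot of horizon $2n$ is determined by at most four of its points. A random subsample of size $n_0(n)$ contains them with probability bounded below, so $\bar L(2n)\le C_1\bar L(n)$ with $C_1$ absolute.

By Theorem 2, each stage with horizon at least $n$ fails with probability at most $(1-c/2)^{k_0}$. The bound on the expected cost of a stage grows by at most a constant factor from one stage to the next. For $k_0$ large, summing a geometric series gives (15).

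For the last statement we use the inequality of Carbery and Wright [16, Theorem 8]: if $f$ is a nonzero polynomial of degree at most $q$, then under any log-concave probability density

$$P(|f|\le t\|f\|_2)\le Cq\,t^{1/q}.$$

Apply it to $f=V(y)-V(y')$ on $K\times K$, and put $\sigma=\|f\|_2$. A union bound gives $P(\delta\le t\sigma)\le Cn_0^2q\,t^{1/q}$, whence $\mathbb E\log^+(\sigma/\delta)=O(q\log(qn))$. Also $\mathbb E\Delta^2\le n_0^2\sigma^2$, whence $\mathbb E\log^+(\Delta/\sigma)=O(\log n)$. □

Likewise, if $V$ takes integer values in $[0,2^B]$, then $\bar L\le B+1$. No barrier height, basin volume or convergence rate of the local search is used by the algorithm.

## 4 Lower Bounds and the Value of Reheating

We now show that the factors $R$ and $\bar L$ are necessary, and so are two of the logarithms. A *query* at an arbitrary point $x$ returns the path $(\phi(a;x))_{0\le a\le1}$, together with $V$ and all its derivatives along it. Sweeps can be carried out with a number of queries proportional to their cost.

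**THEOREM 4.** For $0<\varepsilon<1$ there are $C$ and $n_1$, depending only on $\varepsilon$, with the following property. Let $n\ge n_1$ be a power of two, and let $R,W$ be positive integers with $RW\le n^{1-\varepsilon}$. There are a smooth function $H>0$ on $K=[0,1]$, a level $z$ and a finite family $\mathcal V\subset C^\infty(K)$ such that, with $m$ uniform and $\phi$ the flow of $-HV'$ stopped at the boundary:

a) each $V\in\mathcal V$ has a schedule with at most $R$ valleys, nonincreasing if $R=1$, for which $p(T,n,z)\ge1/2$;

b) each $V\in\mathcal V$ has $\bar L(n)\le C(W+\log n)$ and $\mathbb E\chi\le C(W+\log^2n)$;

c) every randomized algorithm making at most $k$ queries, even one which knows $\mathcal V$, $H$ and $z$, sees a value $\le z$ with probability at most $Ck/(RWn\log^2n)$ for some $V\in\mathcal V$.

*Proof.* We build order $RW\log^2n$ long searches, any one of which can be singled out by a suitable schedule. The level $z$ is hidden at the end of one of them. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $R$ and $W$.

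*Step 1: an ideal model.* Let $\kappa\ge100$ be an absolute constant, to be fixed below. Put

$$\gamma=\frac{\varepsilon}{20},\quad r=\Big\lfloor\frac{\gamma^2\log n}{\log\kappa}\Big\rfloor,\quad G=\gamma\log n,\quad S=Wn^{9\gamma},$$

$$u_w=(\gamma/2)^w,\qquad D_j=\log W+6G+2j\log\kappa .$$

Then $D_r\le\log n$ and $RS=o(n)$.

With probability $1-1/\kappa$ a starting point is *idle*, and its search has value $0$ at all ages. Otherwise it has a *type* $(w,i,j,\zeta)$, where $1\le w\le W$, $1\le i,j\le r$ and $1\le\zeta\le R$, with probability proportional to $\kappa^{i-j}$. We call $(w,i,j)$ its *class* and $\zeta$ its *label*. Its starting value is $Gu_w$, and its value at age $a>0$ is

$$\begin{cases}-Gu_w, & a<n^\gamma\kappa^i\quad\text{(the gate)},\\ -D_ju_w, & n^\gamma\kappa^i\le a<2S\quad\text{(the plateau)},\\ -n^{6\zeta}, & 2S\le a<5S,\\ -n^{6(2R+1-\zeta)}, & a\ge5S.\end{cases} \tag{16}$$

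*Step 2: selection of a class.* Fix $(w,i,j)$ and put

$$\beta=1+\frac{i\log\kappa}{G}\le1+\gamma,\qquad b=\kappa^{-1/2}e^{\beta D_j}\le S.$$

Start from an idle search and keep the temperature at $u_w/\beta$. We claim that, for $\kappa$ and then $n$ large enough, the search current at time $b$ has class $(w,i,j)$ with probability at least $0.95$.

Starting values are nonnegative and current values are nonpositive. Hence a search at value $-xu_w$ is interrupted at rate $\rho e^{-\beta x}$, where $\rho=\mathbb Ee^{-\beta V(Y_1)/u_w}\in[1/2,1]$. The new starting point has law $\rho^{-1}e^{-\beta V/u_w}dm$, whatever the past. This law gives the idle points mass at least $1-1/\kappa$. With an error $O(1/\kappa)$ we may therefore give it to the first search too, and successive searches are then independent and identically distributed.

Since $e^{\beta G}=n^\gamma\kappa^i$, a search of class $(w,i',j')$ passes its gate with probability $\exp(-\rho\kappa^{i'-i})$. Call a search *selected* if it has class $(w,i,j)$ and passes its gate, and let $\pi$ be the probability of this. From $\sum_{i',j'}\kappa^{i'-j'}\le\kappa^r\le n^{\gamma^2}$ we get

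$$\pi\ge c_\kappa n^{-2\gamma}/W,\qquad \pi b\ge c_\kappa n^{4\gamma},$$

with $c_\kappa>0$. Let $\mu$ be the expectation of $\min(\text{lifetime},b)$ times the indicator that the search is not selected. There are three contributions to $\mu$.

- Idle searches, searches with $w'>w$, and searches with $w'=w$ while in their gate have values at least $-Gu_w$ at ages up to $b$. They contribute at most $2e^{\beta G}\le2n^{2\gamma}=o(\pi b)$.
- Searches with $w'<w$ start at values at least $2u_w\log n$. They have probability at most $2n^{-2}$ and contribute $o(\pi b)$.
- The plateau of the class $(w,i+x,j+y)$, with $(x,y)\ne(0,0)$, is entered with probability $\pi\kappa^{x-y}\exp(\rho-\rho\kappa^x)$. The mean truncated time spent there is at most $b$, and at most $2\kappa^{1/2+2y}b$ if $y<0$.

Now

$$\sum_{x\ne0}\kappa^x\exp(\rho-\rho\kappa^x)=O(\kappa^{-1}),\qquad \sum_{y>0}\kappa^{-y}+\sum_{y<0}2\kappa^{1/2+y}=O(\kappa^{-1/2}),$$

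so $\mu\le(O(\kappa^{-1/2})+o(1))\pi b$. The truncated lifetimes of the searches preceding the first selected one have total mean $\mu/\pi$. By Markov's inequality, that search starts by time $b/2$, except with probability $O(\kappa^{-1/2})+o(1)$. It then enters its plateau before time $b$, and stays there for a further time $b$ with probability at least $1-\kappa^{-1/2}$. This proves the claim and fixes $\kappa$.

*Step 3: selection of a label.* Fix a type $(w,i,j,\zeta)$. If $R=1$, use the temperature $u_w/\beta$ until time $b$ and zero afterwards. At zero temperature a search with negative value is never interrupted, so the required type is retained with probability at least $0.94$.

If $R>1$, repeat $R$ times the following cycle, and then keep the last temperature:

$$T=\frac{u_w}{\beta}\ \text{on }[0,b),\quad 0\ \text{on }[b,3S),\quad n^{6\zeta-3}\ \text{on }[3S,6S),\quad n^{6(2R+1-\zeta)-3}\ \text{on }[6S,7S).$$

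This schedule has at most $R$ valleys. Call a cycle *normal* if, in its part $[3S,7S)$, every subinterval of length $S/2$ contains a proposal and all the variables $E_i$ lie in $[n^{-2},n]$. The expected number of cycles which are not normal is $o(1)$. In that part of a normal cycle, a search with value at most $-n^3T$ rejects all proposals, and one with value at least $-\max(n^{-3}T,\log n)$ accepts all of them.

Suppose that a normal cycle begins with a search of age less than $S$, and consider the search current at time $b$. If it is idle, the current search remains idle until $3S$. Otherwise, while it survives, its age lies in $[2S,5S)$ during $[3S,4S)$ and is at least $5S$ during $[6S,7S)$. By (16), it is interrupted in the first of these periods if its label is less than $\zeta$, and in the second if its label is greater.

If its label is $\zeta$, we say that it is *captured*. It then survives the cycle, and survives until time $n$ except with probability at most $ne^{-n^3}$. If there is no capture, the cycle ends with the search started by its last proposal. That search has age less than $S$, and its starting point has the law of a fresh proposal.

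Labels have no influence before age $2S$. Hence, given that all earlier cycles were normal and without capture, the search current at time $b$ has label $\zeta$ with probability $1/R$. By Step 2 it has the required type with probability at least $0.94/R$. So a search of type $(w,i,j,\zeta)$ starts before time $7RS$ and survives until time $n$ with probability at least

$$\frac{0.94}{R}\sum_{l=0}^{R-1}\Big(1-\frac1R\Big)^l-o(1)\ge0.94\,(1-e^{-1})-o(1)>0.58. \tag{17}$$

*Step 4: smooth functions.* We first construct a *labyrinth*. For $s=\pm1$ fix a smooth function $\Psi_s$ on $[-1,1]$ which equals $x^2$ near $\pm1$, equals $(x-s/2)^2$ for $|x-s/2|\le1/4$, and has no critical point but $s/2$. Given signs $s_1,\dots,s_\ell$, start from $\Psi_{s_1}$, replace it on $|x-s_1/2|\le1/4$ by $\Psi_{s_2}(4(x-s_1/2))/16$, and continue inside in the same way.

The result is smooth, takes values in $[0,1]$ and has one critical point. It comes with nested closed intervals $I_0\supset\dots\supset I_\ell$, and it is a parabola on $I_\ell$. The interval $I_l$, and the function outside it, depend only on the first $l$ signs. The two candidates for $I_{l+1}$ are disjoint. Scaling lengths by a factor and values by its square preserves the time of a gradient flow. So the passage from an endpoint of $I_l$ to $I_{l+1}$ takes a time between two positive absolute constants $t_1$ and $t_2$. Take $\ell=\lfloor n/(4t_2)\rfloor$.

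Put $\sigma=u_Wn^{-3}$. For each type choose a smooth function $f$ on $[0,n/4]$, with $f'<0$, such that:

- $f(0)=Gu_w+\sigma$ and $f(n^{-3})=Gu_w$;
- $f$ is within $\sigma$ of (16), except within distance $2n^{-3}$ of age $0$ and of the three discontinuities;
- $f(a)=f_0+\eta^2e^{-4(a-n/4)}$ near $n/4$, for some $f_0$ and some $0<\eta\le\sqrt\sigma$.

Set $x(a)=\int_0^a\sqrt{-f'}$ and $V(x(a))=f(a)$. Then $x'=-V'(x)$, and near the right end $V$ has the form $f_0+(x-x_0)^2$. Continue $V$ on $[x_0-\eta,x_0+\eta]$ by a labyrinth, with lengths scaled by $\eta$ and values scaled by $\eta^2$ and shifted by $f_0$. Call $x([0,n^{-3}])$ the *entrance* of this piece. For the idle searches use the piece $V(x)=x^2$ on $[-\sqrt\sigma,\sqrt\sigma]$, all of which is an entrance.

Place the pieces on disjoint intervals and join them smoothly, with nondegenerate critical points and in a way independent of the signs. Let $m_0$ give each entrance its probability from Step 1, with a density proportional to $|V'|$ there. Under $m_0$, the values on each entrance are uniform on an interval of length $\sigma$.

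Choose $z$ below the minima of all the functions so obtained. A member of $\mathcal V$ is specified by the signs of all the labyrinths and by one *secret* type. In the interval $I_\ell$ of that type, subtract a smooth symmetric bump, supported in the interior, nonincreasing away from the centre and constant on the middle half. Take it so high that $V\le z$ on the middle half.

We verify a) under $m_0$, with the schedule of Step 3 for the secret type. Couple the ideal and smooth processes through the same types, proposal times and variables $E_i$, ignoring the bump at first. Outside a set of ages of measure $O(n^{-3})$ for each search, the differences $V(Y_i)-v_{s_i}$ in the two processes agree within $3\sigma$. Positive temperatures are at least $u_W/2$, so at such a temperature the two decisions differ with probability $O(n^{-3})$. At zero temperature the ideal difference is at least $Gu_W>3\sigma$, unless both points are idle, in which case the decision is immaterial. Thus the coupling holds up to time $n$ with probability $1-o(1)$.

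The bump is met only after the last cycle, and it only lowers the value of the retained search. That search reaches $z$ by time $7RS+n/4+n/4+1\le n$. By (17), $p(T,n,z)>0.55$ for large $n$.

Next we verify b) under $m_0$. The pilot values lie in $W+1$ intervals of length $\sigma$ and have density at most $1/\sigma$. Hence $\Delta\le\log n$ and $P(\delta\le t\sigma)\le n_0^2t$, which gives $\bar L\le C(W+\log n)$. The grids with $\tau>\sigma$ are nested, so together they have at most one point in each of these intervals, and they produce at most $2W+3$ cutoffs. The expected number of remaining scales is $O(\log n)$, and each produces $O(\log n)$ cutoffs.

Now approximate the density of $m_0$ almost everywhere by uniformly bounded, smooth, positive probability densities. The quantities $p(T,n,z)$ and $\mathbb E\chi$ converge, the latter because $\chi\le n_0+1$. So does $\bar L$, by dominated convergence: the critical points of $V$ are nondegenerate, so $L$ is integrable for Lebesgue measure. Since $\mathcal V$ is finite, a) and b) hold for a single such measure $m$. Finally take the distribution function of $m$ as a new coordinate. Then $m$ becomes uniform on $[0,1]$, and the gradient flow becomes the flow of $-HV'$, where $H$ is the square of the old density.

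*Step 5: counting queries.* Choose all signs and the secret type uniformly and independently. Fix the random choices of the algorithm, and run it on the function without the bump. The path of a query meets at most one labyrinth. Disclose its signs in order until the query point lies outside the last known interval, and then disclose $\lceil1/t_1\rceil+1$ more, stopping if the signs run out. The disclosed signs determine the answer. Unless all $\ell$ signs have been disclosed, the path avoids $I_\ell$.

Each new sign excludes the query point with probability at least $1/2$, so a query discloses $O(1)$ signs on average. After $k$ queries the expected number of completely disclosed labyrinths is therefore $O(k/\ell)$. The secret type is independent of this run and has $RWr^2$ possible values. Its labyrinth is thus completely disclosed with probability $O(k/(\ell RWr^2))$. Outside this event the run is unchanged when the bump is present, and it sees no value $\le z$. Averaging over the random choices proves c). □

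For $W\ge\log^2n$ in the range of Theorem 4, the repeated sweeps of Theorem 2 solve these problems at cost $O(RWn\log^2n)$, and no algorithm does better by more than a factor depending on $\varepsilon$. In this sense the bound $R\,(\mathbb E\chi)\,n\log^2n$ is optimal. In terms of $\bar L$, the worst-case overhead lies between order $R\bar L\log^2n$ and order $R\bar L\log^3n$, and we have not closed this gap.

Taking $W=1$ and $R=\lfloor n^{1-\varepsilon}\rfloor$ gives problems with $\bar L=O(\log n)$ on which a tuned schedule with reheating takes time $n$, while every black-box algorithm needs at least order $n^{2-\varepsilon}$ queries in the worst case. This is nearly the largest possible separation, since plain multistart costs $O(n^2)$ when $n$ is known. By Theorem 3, no such separation is possible for cooling schedules when $\bar L$ is polylogarithmic. Schedules driven by feedback from the run, and proposals depending on the current point, are not covered by our results.

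## References

[1] Kirkpatrick, S., Gelatt, C. D. & Vecchi, M. P., "Optimization by simulated annealing," *Science 220*, (1983), pp. 671-680.

[2] Hajek, B., "Cooling schedules for optimal annealing," *Math. Oper. Res. 13*, (1988), pp. 311-329.

[3] Holley, R. A., Kusuoka, S. & Stroock, D. W., "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *J. Funct. Anal. 83*, (1989), pp. 333-347.

[4] Kontoyiannis, I. & Meyn, S., "Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling," arXiv:2609.06196, (2026).

[5] Piccioni, M., "A combined multistart-annealing algorithm for continuous global optimization," *TR-87-45*, Systems Research Center, University of Maryland, (1987).

[6] Bélisle, C. J. P., "Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$," *J. Appl. Probab. 29*, (1992), pp. 885-895.

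[7] Luby, M., Sinclair, A. & Zuckerman, D., "Optimal speedup of Las Vegas algorithms," *Inform. Process. Lett. 47*, (1993), pp. 173-180.

[8] György, A. & Kocsis, L., "Efficient multi-start strategies for local search algorithms," *J. Artif. Intell. Res. 41*, (2011), pp. 407-444.

[9] Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A. & Talwalkar, A., "Hyperband: a novel bandit-based approach to hyperparameter optimization," *J. Mach. Learn. Res. 18*, no. 185, (2018), pp. 1-52.

[10] Streeter, M., "Bayes optimal early stopping policies for black-box optimization," arXiv:1902.08285, (2019).

[11] Cot, C. & Catoni, O., "Piecewise constant triangular cooling schedules for generalized simulated annealing algorithms," *Ann. Appl. Probab. 8*, (1998), pp. 375-396.

[12] Blum, A., Dan, C. & Seddighin, S., "Learning complexity of simulated annealing," arXiv:2003.02981, (2020).

[13] Rinnooy Kan, A. H. G. & Timmer, G. T., "Stochastic global optimization methods. Part I: clustering methods," *Math. Programming 39*, (1987), pp. 27-56.

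[14] Weber, R., "On the Gittins index for multiarmed bandits," *Ann. Appl. Probab. 2*, (1992), pp. 1024-1033.

[15] Nemirovsky, A. S. & Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester (1983).

[16] Carbery, A. & Wright, J., "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett. 8*, (2001), pp. 233-248.
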